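\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Hardness of the Offline Time-Optimal $k$-Server Problem\\
on the Line: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the offline time-optimal $k$-server problem, $k$ identical mobile resources
serve a known sequence of requests, and each step lasts as long as its longest
movement. Lomachenko proved that, with $k$ part of the input, the decision
version is strongly NP-complete on finite subsets of the Euclidean line, even
for integer coordinates and pairwise distinct requests. We give a simpler proof
of this theorem. It keeps the vertex tests of the original reduction from
\textsc{Vertex Cover}, but needs neither blocker requests nor an invariant on
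the positions of the resources. Each edge receives four requests and three
resources. One resource must therefore serve two of the requests, and these two
identify an endpoint for the cover. The same argument gives strong NP-hardness
when resources may stop anywhere on the line.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that a fleet of identical mobile resources has to visit a given list of
positions in a given order. The resources travel simultaneously at equal speed,
and a stage ends when the last of them has arrived. A long movement of one
resource thus lets all the others make shorter movements for free. We ask how
hard it is to find a plan of minimum total duration. Motivating examples include
the heads of a disk~\cite{frei} and warehouse robots~\cite{lomachenko}.

This is the offline $k$-server problem with a different cost function. In the
classical problem of Manasse, McGeoch and Sleator~\cite{manasse}, the lengths of
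all movements are added up, and an offline optimum can be computed in polynomial
time~\cite{chrobak}. The time model charges only the longest movement of each
stage. It goes back to Fiat, Rabani and Ravid~\cite{fiat}, and its online
version was investigated by Koutsoupias and Taylor~\cite{cnn} and by Frei et
al.~\cite{frei}.

The closest earlier work is that of Lomachenko~\cite{lomachenko}, who proved
that the offline problem is strongly NP-complete on finite subsets of the line
when $k$ is part of the input. That proof reduces from \textsc{Vertex Cover}.
Each edge is represented by two pairs of points, four resources, and a central
\emph{blocker} point. A preliminary phase of requests draws a resource to every
blocker, and then a group of requests \emph{tests} each vertex. The analysis
rests on an invariant of all sufficiently short schedules
\cite[Lemma~3.2]{lomachenko}: the blockers stay occupied, the number of
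resources in each pair stays constant, no pair is empty, and one pair of every
edge holds a single resource.

Here we prove the same theorem, including its restriction to integer coordinates
and distinct requests, without the preliminary phase and without the invariant.
We take from~\cite{lomachenko} the choice of \textsc{Vertex Cover}, the layout
of the points, the vertex tests, and the idea of a long first transition that
uses up most of the available time. Our change is to give each edge only three
resources and to start them together at its center, which is never requested.
The first test then forces the long transition by itself, and a cover is
obtained by applying the pigeonhole principle to three resources and four
requests. We never have to determine what the configurations of a schedule look
like. The NP-completeness of \textsc{Vertex Cover} is the only result used
without proof.

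Related devices occur in two other papers on the time model. Schwede's online
lower bounds for cumulative requests~\cite{schwede} and Feldman's conditional
lower bound for weighted stars~\cite{feldman} both begin with a long movement
away from a common starting point. Feldman also bounds the time between two
configurations by a counting argument on the resources. Neither paper gives a
hardness proof for the line.

Our argument is unaffected if further points of the line are made available to
the resources. It therefore also covers unweighted paths and the continuous
line, again with $k$ part of the input. The case of unweighted paths is not new:
Feldman attributes it to a journal article by
Lomachenko~\cite{lomachenko-journal}. We have not had access to that article,
and our comparison of proofs refers to~\cite{lomachenko}.

\section{Model}
\label{sec:model}

We use the model of~\cite{lomachenko}. An instance consists of a finite metric
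space $(X,d)$, an initial configuration $C_0\colon[k]\to X$ of $k$ resources, and
requests $r_1,\ldots,r_N\in X$. Resources may share a point. A \emph{schedule} is
a sequence of configurations $C_1,\ldots,C_N\colon[k]\to X$ in which, for every
$t$, some resource $i$ \emph{serves} $r_t$, meaning that $C_t(i)=r_t$.
Transition $t$ has duration
\[
  \Delta_t=\max_{i\in[k]} d\bigl(C_{t-1}(i),C_t(i)\bigr),
\]
and the duration of the schedule is $\Delta_1+\cdots+\Delta_N$. Numbering the
resources loses nothing, because the numbers can be carried along any matchings
between consecutive multisets of positions. The triangle inequality gives
\begin{equation}
\label{eq:speed}
  d\bigl(C_s(i),C_t(i)\bigr)\le\Delta_{s+1}+\cdots+\Delta_t
  \qquad (i\in[k],\ 0\le s<t\le N).
\end{equation}

The problem \textsc{Offline-Time-$k$-Server} asks, for an instance and a
threshold $L$, whether some schedule has duration at most $L$. The metric is
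specified by a distance matrix or by a connected graph with positive edge
lengths. All numbers are rational and written in binary, and the $k$ initial
positions are listed one by one. A schedule is a list of $Nk$ points whose
feasibility and duration can be verified in polynomial time, so the problem is
in NP.

\section{Strong NP-Completeness on the Line}
\label{sec:hardness}

\textsc{Vertex Cover} asks, for a simple graph $G=(V,E)$ and an integer $K$,
whether some set of at most $K$ vertices meets every edge. It is
NP-complete~\cite{karp}. After deleting isolated vertices and discarding trivial
instances, we may assume that every vertex lies on an edge, that
$E=\{e_1,\ldots,e_m\}$ with $m\ge1$, and that $0\le K\le m$. Set
\[
  D:=K+2,\qquad L:=D+K.
\]

\subsection{Construction}

Give the edge $e=e_j=\{u,v\}$ the \emph{center} $c_e:=3jD$, and start three
resources there. The \emph{block} of $e$ consists of four points, two for each
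endpoint:
\[
  H_{u,e}:=c_e-D,\qquad R_{u,e}:=c_e-D+1,\qquad
  R_{v,e}:=c_e+D-1,\qquad H_{v,e}:=c_e+D.
\]
It does not matter which endpoint is placed on the left. We call the $H$-points
\emph{outer} and the $R$-points \emph{inner}. The space $X$ consists of all
centers and block points, with $d(x,y)=|x-y|$.

The \emph{test} of a vertex $u$ requests the outer points $H_{u,e}$ of all edges
$e$ at $u$, followed by the inner points $R_{u,e}$ of these edges. The request
sequence is the concatenation of the tests of all vertices, in any order. The
blocks are disjoint, and every block point is requested exactly once.

Two facts can be read off the coordinates.
\begin{itemize}
\item[(a)] A block point is at distance $D$ from its own center if it is outer,
and at distance $D-1$ if it is inner. Its distance from every other center is at
least $2D>L$.
\item[(b)] Two points of one block are at distance $1$ if they belong to the
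same endpoint, and at distance at least $2D-2>K$ otherwise.
\end{itemize}

\subsection{Correctness of the Reduction}

\begin{lemma}
\label{lem:forward}
If $G$ has a vertex cover $A$ with $|A|\le K$, then some schedule has duration
at most $L$.
\end{lemma}

\begin{proof}
Assign to each edge $e$ an endpoint $a(e)\in A$. In the first transition, send
the three resources at each center $c_e$ to the three points of its block other
than $R_{a(e),e}$. By (a), this takes time $D$. Only the inner points
$R_{a(e),e}$ are left unoccupied.

For each $u\in A$, at the first inner request in the test of $u$, move a
resource from $H_{u,e}$ to $R_{u,e}$ for all edges $e$ with $a(e)=u$ at once.
This takes time at most $1$. The vacated outer points have already had their
only request, and the missing inner points are reached no later than they are
requested. Hence no other movement is needed, and the duration is at most
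$D+|A|\le L$.
\end{proof}

\begin{lemma}
\label{lem:reverse}
If some schedule has duration at most $L$, then $G$ has a vertex cover of size
at most $K$.
\end{lemma}

\begin{proof}
The first request is an outer point, so $\Delta_1\ge D$ by (a). Therefore
\begin{equation}
\label{eq:budget}
  \Delta_2+\cdots+\Delta_N\le K.
\end{equation}
Charge each term $\Delta_t$ of this sum to the vertex whose test contains $r_t$.
Let $A$ be the set of vertices with total charge at least $1$. Then $|A|\le K$.

Consider an edge $e$. By (a) and~\eqref{eq:speed}, only the three resources
starting at $c_e$ can reach its block. The block has four requests, so one
resource serves two of them, say $r_s$ and $r_t$ with $1\le s<t$.
By~\eqref{eq:speed} and~\eqref{eq:budget},
\[
  |r_s-r_t|\le\Delta_{s+1}+\cdots+\Delta_t\le K.
\]
By (b), the two points belong to the same endpoint $u$ of $e$, and
$|r_s-r_t|=1$. Both requests lie in the test of $u$, so all of
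$\Delta_{s+1},\ldots,\Delta_t$ are charged to $u$, and their sum is at least
$1$. Thus $u\in A$, and $A$ meets every edge.
\end{proof}

\begin{theorem}[Lomachenko~\cite{lomachenko}]
\label{thm:hardness}
With $k$ part of the input, \textsc{Offline-Time-$k$-Server} is strongly
NP-complete on finite subsets of the Euclidean line, that is, on vertex metrics
of weighted paths. This holds even if all coordinates are integers and no point
is requested twice.
\end{theorem}

\begin{proof}
The problem is in NP by Section~\ref{sec:model}, and Lemmas~\ref{lem:forward}
and~\ref{lem:reverse} show that the reduction is correct. The instance has $5m$
points, $3m$ resources, and $4m$ distinct requests, and it can be built in
polynomial time. Its coordinates and threshold are positive integers not
exceeding $(3m+1)D\le(3m+1)(m+2)$, so the reduction remains polynomial when
numbers are written in unary. Joining consecutive points of $X$ by edges of the
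corresponding lengths presents the same metric as a weighted path.
\end{proof}

\section{An Extension: Stops Between the Points}
\label{sec:extension}

On a weighted path, a resource must cross each edge within a single transition.
Allowing intermediate stops can lower the optimum in the time model~\cite{frei},
but it has no effect on the reduction above.

\begin{theorem}
\label{thm:extension}
With $k$ part of the input, \textsc{Offline-Time-$k$-Server} is strongly
NP-complete on unweighted paths. The variant in which resources may stop at any
point of the real line is strongly NP-hard. Both statements hold for pairwise
distinct requests and for initial positions and requests at integer points.
\end{theorem}

\begin{proof}
Replace $X$ by any set $X'$ with $X\subseteq X'\subseteq\mathbb{R}$. The schedule
of Lemma~\ref{lem:forward} is still available. The proof of
Lemma~\ref{lem:reverse} uses only the initial positions, the requests,
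and~\eqref{eq:speed}, so it remains valid. For the first statement, take
$X'=\{0,1,\ldots,(3m+1)D\}$, which is an unweighted path with $O(m^2)$ vertices;
membership in NP holds as before. For the second, take $X'=\mathbb{R}$.
\end{proof}

\section{Conclusion}

When the number of resources is part of the input, the hardness of parallel
relocation on the line follows from a single count. Three resources cannot serve
four distinct requests unless one of them serves two, and the distances force
that resource to move during the test of an endpoint. Every movement after the
first transition is charged to one test, so a fast schedule yields a small
vertex cover. The reduction separates the optimum only by an additive unit, and
it leaves aside the question, raised in~\cite{lomachenko}, of how well the
problem can be approximated on the line.

\begin{thebibliography}{10}

\bibitem{frei}
Frei, F., Komm, D., Stocker, M., Whittington, P.:
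Time-optimal $k$-server.
In: 36th International Symposium on Algorithms and Computation (ISAAC 2025).
LIPIcs, vol.~359, pp.~32:1--32:17 (2025). arXiv:2503.05589

\bibitem{lomachenko}
Lomachenko, O.:
On the offline version of the time-optimal $k$-server problem.
arXiv:2609.25180 (2026)

\bibitem{manasse}
Manasse, M.S., McGeoch, L.A., Sleator, D.D.:
Competitive algorithms for server problems.
Journal of Algorithms \textbf{11}(2), 208--230 (1990)

\bibitem{chrobak}
Chrobak, M., Karloff, H.J., Payne, T.H., Vishwanathan, S.:
New results on server problems.
SIAM Journal on Discrete Mathematics \textbf{4}(2), 172--181 (1991)

\bibitem{fiat}
Fiat, A., Rabani, Y., Ravid, Y.:
Competitive $k$-server algorithms.
Journal of Computer and System Sciences \textbf{48}(3), 410--428 (1994)

\bibitem{cnn}
Koutsoupias, E., Taylor, D.S.:
The CNN problem and other $k$-server variants.
Theoretical Computer Science \textbf{324}(2--3), 347--359 (2004)

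\bibitem{schwede}
Schwede, H.:
Logarithmic bounds for the time-optimal $k$-server problem on the line with
cumulative requests.
arXiv:2611.40928 (2026)

\bibitem{feldman}
Feldman, R.:
The Stearns--Hunt barrier for the exact time-optimal $k$-server problem on
weighted stars.
arXiv:2612.13201 (2026)

\bibitem{lomachenko-journal}
Lomachenko, O.:
Hardness of the offline time-optimal $k$-server problem.
Discrete Applied Mathematics \textbf{397}, 316--323 (2027). As cited
in~\cite{feldman}

\bibitem{karp}
Karp, R.M.:
Reducibility among combinatorial problems.
In: Miller, R.E., Thatcher, J.W. (eds.) Complexity of Computer Computations,
pp.~85--103. Plenum Press, New York (1972)

\end{thebibliography}

\end{document}
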